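# Scheduling a Human Channel Shared by Two Identical Operators Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a team of $M$ operators who take turns at one console to process $N$ identical tasks within a total time $T$. Each task earns a smooth, increasing, strictly concave utility $u$ of its processing time, and every operator's utilization ratio must stay in a band $[x_{min},x_{max}]$. For $M=1$, Bastopcu and Ulukus showed that the optimal schedule has two phases and at most two different processing times. We show that this structure breaks down with a second operator, even if the operators differ only in their initial utilization ratios. Fix $M\ge2$ and a band with $x_{max}<1/M$. First, a constant fraction of all $M^N$ assignments of tasks to operators occur as the unique optimal assignment of some instance. The optimum can also require $2N/M$ different processing times, which for two operators is one per task. Second, if the band is rational, it is NP-hard to decide whether $T$ can be split equally among the tasks, and to find a schedule within $2^{-O(N^2)}$ of optimal. This holds although an instance consists only of $N$, in unary, and $M+1$ further numbers. The hardness concerns high precision: for $x_{min}=0$, an additive error of $\varepsilon Tu'(0)$ is achievable in time polynomial in $N$ and $1/\varepsilon$. As a by-product, subset sum with an interval as target is NP-complete when the items are the consecutive powers of a single rational number.

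## I. Introduction

We study human operators who relieve one another at a single console. The *utilization ratio* of an operator is an exponentially weighted average of his/her past activity. Following the Yerkes-Dodson law [1], it is required to be neither too high nor too low. This model of workload is used in [2], [3], and it parallels the temperature model of a transmitter that heats up [4]. When one operator has to rest, the natural remedy is to let a colleague take the next task. We ask how much of the single-operator theory survives this remedy.

Related problems arise wherever a resource remembers its past use. Examples include temperature-aware scheduling on one processor [5] and on identical parallel processors [6], heaters that share a power budget while each zone stays in a comfort band [7], and task assignment to workers who become exhausted [8]. The problems in [5], [6] are NP-hard. Their reductions write a combinatorial instance into the heat contributions of the jobs, which differ from job to job. That option is not available here, since all tasks are the same and the team has a fixed size.

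The closest work is that of Bastopcu and Ulukus [9]. They simplify the model of [3] to identical tasks and a concave utility, in order to obtain structural results for one operator. In their optimal schedule, the operator first works without a break and then alternates between rest and work. The tasks within each phase receive equal times. The schedule is therefore described by three numbers, however large $N$ is.

In this paper, we keep those simplifications and change only the number of operators. We take $x_{max}<1/M$, so that the team cannot keep the console busy forever. This is the analogue of the condition $x_{max}<1$ for one operator. For every fixed $M\ge2$, we show that the optimum may need $2N/M$ different processing times, and that specifying its assignment takes $N\log_2M-O(1)$ bits in the worst case (Theorem 1 and Corollary 1). We then show that, for every such band with rational ends, finding the optimum is NP-hard (Theorem 2). For two operators, deciding whether equal times without idling are feasible is NP-hard for every rational band that excludes $1/2$. Thus, either side of the Yerkes-Dodson law is enough to cause hardness. These results concern exact or exponentially accurate solutions. For $x_{min}=0$, Theorem 3 shows that such a restriction is necessary unless P = NP. We do not classify the remaining bands.

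The main step is to show that subset sum over a geometric progression is NP-complete when the target is an interval (Corollary 2). We have not found this statement in the literature. Boker, Henzinger and Otop [10] study exact targets for discounted sums with a rational discount factor; our result does not bear on their infinite-horizon question. The NP-completeness proofs for subset sum in polycyclic groups [11], [12] also use powers of an algebraic number, but there the instance is written into freely chosen items. Here it has to be written into the common ratio and the target. We borrow Ljunggren's irreducibility method [13], in the form given by Filaseta and Matthews [14], and the standard device of spreading variables over a Sidon set [15].

## II. System Model and the Problem

There are $M$ operators and $N$ tasks, and the tasks are processed one at a time. For task $i$, the console idles for $r_i\ge0$, and then operator $\sigma_i\in\{1,\dots,M\}$ works for $t_i\ge0$. We call $\sigma=(\sigma_1,\dots,\sigma_N)$ the *assignment*. Let $b_k(t)=1$ when operator $k$ works, and $b_k(t)=0$ otherwise. As in [3], [9], the utilization ratios obey

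$$\frac{dx_k(t)}{dt}=\alpha\,(b_k(t)-x_k(t)),\qquad x_k(0)=z_k. \tag{1}$$

All operators have the same $\alpha>0$ and the same band, where $0\le x_{min}<x_{max}\le1$. The initial values $z_k$ lie in the band. The problem is

$$\begin{aligned}\max_{\{\sigma_i,r_i,t_i\}}\quad&\sum_{i=1}^Nu(t_i)\\ \text{s.t.}\quad&\sum_{i=1}^N(r_i+t_i)\le T,\\ &x_{min}\le x_k(t)\le x_{max}\ \text{ for all }k,\text{ until task }N\text{ ends.}\end{aligned}\tag{2}$$

For $M=1$, this is the problem of [9]. Each $x_k$ is monotone during an idle period and during a task, so the band needs to be checked only at the ends of these periods. The feasible set is compact and contains the schedule with all durations zero. Hence, an optimum exists.

We fix a utility $u$ that is twice continuously differentiable on $[0,\infty)$, with $u'>0$ and $u''<0$. The three examples in [9] all qualify. We write $\theta=x_{max}$ and $\lambda=e^\alpha$. Unless stated otherwise,

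$$M\ge2,\qquad \kappa:=\frac1M-\theta>0,\qquad T=N\ge M.$$

A *unit schedule* has $r_i=0$ and $t_i=1$ for all $i$. By strict concavity, the reward is at most $Nu(1)$, with equality exactly for unit schedules. In a unit schedule, task $j+1$ occupies *slot* $j$, which is the interval $[j,j+1]$. We describe an assignment by the polynomials $B_k(X)=\sum_{i:\sigma_i=k}X^{i-1}$. Solving (1) for a unit schedule gives

$$\lambda^Nx_k(N)=z_k+(\lambda-1)B_k(\lambda). \tag{3}$$

## III. Structure of the Optimal Solution

In this section, we construct instances that leave the team no slack at the end of the horizon. Let $N_k=N-k+1$. A *target* is a tuple of integer polynomials $Q_1,\dots,Q_M$ of degree less than $N$ whose sum is $1+X+\dots+X^{N-1}$. Given a target, we set

$$z_k=\theta\lambda^{N_k}-(\lambda-1)Q_k(\lambda),\qquad k=1,\dots,M. \tag{4}$$

The first lemma shows that, for these initial values, the upper bounds on utilization act as equalities.

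**Lemma 1.** *Let the initial values be given by (4), and let $\gamma\ge0$. If a unit schedule has $x_k(t)\le\theta+\gamma$ for all $k$ and all $t\in[0,N]$, then there is a permutation $\pi$ such that, for all $k$,*

$$\Big|(\lambda-1)(B_k-Q_k)(\lambda)-\theta\big(\lambda^{N_{\pi(k)}}-\lambda^{N_k}\big)\Big|\le M\gamma\lambda^N. \tag{5}$$

**Proof:** Let $Z_k=\lambda^Nx_k(N)$. By (3) and (4),

$$Z_k=\theta\lambda^{N_k}+(\lambda-1)(B_k-Q_k)(\lambda),$$

and hence $\sum_kZ_k=\theta\sum_k\lambda^{N_k}$. Let $f_k$ be the time at which operator $k$ finishes his/her last task, with $f_k=0$ if there is none. The function $\lambda^tx_k(t)$ is constant after $f_k$, so $Z_k\le(\theta+\gamma)\lambda^{f_k}$. The nonzero $f_k$ are distinct integers not exceeding $N$. Sorting them gives a permutation with $f_k\le N_{\pi(k)}$ for all $k$. The $M$ numbers $Z_k-\theta\lambda^{N_{\pi(k)}}$ are then at most $\gamma\lambda^N$, and their sum is zero. This gives (5). ∎

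Next, we identify assignments that respect the band at all earlier times. For a unit schedule, define

$$\Phi_k(s)=\int_s^{N_k}(b_k(t)-\theta)\,dt .$$

We call an assignment *balanced* if, for every $k$, we have $\sigma_{N_k}=k$ and $\Phi_k(s)>0$ for all $0\le s<N_k$. In a balanced assignment, operator $k$ finishes his/her last task at time $N_k$.

**Lemma 2.** *Let $\sigma$ be balanced, and let (4) hold with $Q_k(\lambda)=B_k(\lambda)$ for all $k$. Then the unit schedule has $x_k(N_k)=\theta$, and*

$$\theta-(\lambda^N-1)\le x_k(t)<\theta\qquad\text{for all other }t\in[0,N].$$

**Proof:** By (3) and (4), $\lambda^Nx_k(N)=\theta\lambda^{N_k}$. Operator $k$ rests after $N_k$, so $x_k(t)=\theta\lambda^{N_k-t}$ for $t\ge N_k$. This proves the claim for these $t$. For $t<N_k$, (1) and an integration by parts give

$$\begin{aligned}(\theta-x_k(t))e^{\alpha t}&=\alpha\int_t^{N_k}e^{\alpha s}(b_k(s)-\theta)\,ds\\&=\alpha e^{\alpha t}\Phi_k(t)+\alpha^2\int_t^{N_k}e^{\alpha s}\Phi_k(s)\,ds .\end{aligned}$$

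The second line is positive, and the first is at most $\lambda^N-1$. ∎

The *round robin* assignment is $\sigma_i\equiv N-i+1\pmod M$. Read backwards from $N_k$, it gives operator $k$ one slot of work, then $M-1$ slots of rest, and so on. Thus, any assignment that agrees with round robin after time $s<N_k$ satisfies

$$\Phi_k(s)\ge\kappa(N_k-s)>0. \tag{6}$$

In particular, round robin is balanced. The following lemma shows that balanced assignments are plentiful.

**Lemma 3.** *There is an $L$, depending only on $M$ and $\theta$, such that for $N\ge L$ at least $\frac12M^{N-L}$ assignments are balanced.*

**Proof:** Assign the last $L\ge M$ tasks by round robin, and the others independently and uniformly. By (6), $\Phi_k(N-L)>\kappa(L-M)$. As $s$ decreases through the integers from $N-L$, $\Phi_k(s)$ performs a random walk whose steps have mean $\kappa>0$. By the strong law of large numbers, the infimum of such a walk is almost surely finite. For large $L$, the probability that it ever falls $\kappa(L-M)$ below its starting point is therefore at most $1/(2M)$. Since $\Phi_k$ is linear between integers, a union bound over $k$ completes the proof. ∎

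We can now force any balanced assignment to be the optimal one, and at the same time force the processing times apart.

**Theorem 1.** *Let $M\ge2$, $x_{max}<1/M$ and $T=N\ge M$. Let $\sigma$ be balanced, and let $\beta_i=1$ if $\sigma_i=1$, and $\beta_i=0$ otherwise. There are $\alpha>0$ and initial values in the band for which every optimal schedule uses $\sigma$, and has $t_i\ne t_j$ whenever $i<j$ and $\beta_i,\dots,\beta_j$ are not all equal.*

**Proof:** Take the polynomials $B_k$ of $\sigma$ as the target. For each assignment $\sigma'$ with polynomials $B'_k$, each permutation $\pi$, and each $k$, consider

$$(X-1)(B'_k-B_k)-\theta\big(X^{N_{\pi(k)}}-X^{N_k}\big).$$

Choose $\lambda>1$ with $\lambda^N-1<\theta-x_{min}$ that is not a root of any nonzero polynomial in this finite list. Suppose the unit schedule of $\sigma'$ respects the upper bound. By Lemma 1 with $\gamma=0$, there is a $\pi$ for which all $M$ polynomials vanish at $\lambda$, and hence vanish identically. Since $\theta$ is not an integer, $\pi$ is the identity and $\sigma'=\sigma$. Thus, every other unit schedule exceeds $\theta$ somewhere, while that of $\sigma$ is feasible by Lemma 2.

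Lower $z_2,\dots,z_M$ by a small fixed amount. The other unit schedules remain infeasible. The unit schedule of $\sigma$ remains feasible, and its only tight utilization constraint is now $x_1(N)\le\theta$. Next, raise $z_1$ by $\eta>0$. We show that every sufficiently small $\eta$ gives the required instance.

Let $g$ be the value of $x_1$ at the end of task $N$ under $\sigma$. It is a smooth function of the durations and of $\eta$. Put $D_i=\partial g/\partial t_i$. At the unit schedule, $g=\theta+\eta\lambda^{-N}$. Moving the boundary between tasks $i$ and $i+1$ shows that, at the unit schedule,

$$D_i-D_{i+1}=\alpha\lambda^{i-N}(\beta_i-\beta_{i+1}). \tag{7}$$

Modify the unit schedule by taking $t_{N-1}=1+2\eta/\alpha$ and $t_N=1-2\eta/\alpha$. Since $\beta_{N-1}=0$ and $\beta_N=1$, this gives

$$g=\theta+\eta\lambda^{-N}-2\eta\lambda^{-1}+O(\eta^2)<\theta.$$

The modified schedule is therefore feasible, and the optimal reward is $Nu(1)-O(\eta^2)$.

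As $\eta\to0$, any limit point of optimal schedules is feasible for $\eta=0$ and has reward $Nu(1)$. It must be the unit schedule of $\sigma$. Hence, for small $\eta$, all optimal schedules use $\sigma$, are close to its unit schedule, and have no tight utilization constraint except possibly $g\le\theta$.

Take one of them, and vary the $t_i$ while keeping their sum and all the $r_i$ fixed. Since $D_{N-1}\ne D_N$, there is a Lagrange multiplier $\mu\ge0$ with

$$u'(t_i)-u'(t_j)=\mu(D_i-D_j)\qquad\text{for all }i,j. \tag{8}$$

Assume that $\mu=0$. Then all $t_i$ equal $1-\delta$ for some $\delta\ge0$, and $\sum_ir_i\le N\delta$. Since $g$ is Lipschitz and must drop by at least $\eta\lambda^{-N}$ from its value at the unit schedule, $\delta\ge c\eta$ for some $c>0$ independent of $\eta$. The reward is then at most $Nu(1)-Nu'(1)c\eta$, which is a contradiction for small $\eta$. Thus, $\mu>0$.

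Finally, sum (7) over the indices $i,\dots,j-1$. The nonzero terms alternate in sign and increase strictly in magnitude, so the sum is nonzero when $\beta_i,\dots,\beta_j$ are not all equal. By continuity, $D_i\ne D_j$ at the optimum as well, and (8) gives $t_i\ne t_j$. ∎

**Corollary 1.** *Let $M\ge2$ and $x_{max}<1/M$. For large $N$, a constant fraction of all $M^N$ assignments occur as the unique optimal assignment of some instance. For every $N\ge M$, there is an instance in which every optimal schedule has at least $2N/M$ different processing times.*

**Proof:** The first claim follows from Lemma 3. For the second, apply Theorem 1 to round robin. If $N=aM+b$ with $0\le b<M$, then $\beta$ has $2a+\min\{b,2\}\ge2N/M$ maximal constant runs. ∎

## IV. Complexity of the Optimal Solution

Theorem 1 leaves open the possibility that the optimum is irregular but easy to compute. We now rule this out, unless P = NP.

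Throughout this section, the band is fixed and rational. We reduce from *set splitting*. Its input is a list of three-element subsets $C_1,\dots,C_m$ of $\{1,\dots,n\}$. A *splitting* is a vector $y\in\{0,1\}^n$ with $\sum_{a\in C_h}y_a\in\{1,2\}$ for all $h$. Deciding whether a splitting exists is NP-complete [16]. By repeating triples, we may assume that $m$ exceeds any given constant.

The plan is to write the triples into an irreducible polynomial $P$, and to take $\lambda$ to be a root of $P$. Lemma 1 will then turn feasibility into divisibility by $P$.

Let $\ell=100!$, and let $S=\{s_1,\dots,s_n\}$ with $s_j=\ell(j+2nj^2)$. This is a Sidon set, that is, the differences $s_j-s_a$ with $j\ne a$ are distinct. Indeed, since $|j-a|<n$, such a difference determines $j-a$ and $j^2-a^2$, and hence $j$ and $a$. Put

$$K=M+3m,\qquad\Delta=2Kn+M+1 .$$

Let $W$ be the least multiple of $\ell M$ with

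$$W\ge s_n+1+M+\Delta/\kappa, \tag{9}$$

and put $A=(M+2m)W$ and $p_h=(M+2h-1)W$ for $1\le h\le m$. We use two sets of exponents.

- The $K$ *low* exponents are $0,W,\dots,(M-1)W$, and the numbers $p_h-s_a$ for $1\le h\le m$ and $a\in C_h$. They are multiples of $\ell$, and are less than $A$.
- The $K-1$ *high* exponents are the numbers $2A+hW+1$ for $0\le h\le K-5$, and three odd numbers $d_1\in(4A,5A)$, $d_2\in(6A,7A)$ and $d_3\in(21A,77A)$, to be chosen. They are odd, and are greater than $2A$.

The *window* of an exponent $v$ is $[v,v+W)$. The windows are pairwise disjoint, except that the three windows belonging to $C_h$ overlap inside $(p_h-W,p_h+W)$. No other window meets this interval. Define

$$P(X)=\sum_{v\text{ low}}X^v-\sum_{v\text{ high}}X^v,\qquad N=d_3+W<78A. \tag{10}$$

The next lemma chooses the three free exponents. The second half of its proof is Ljunggren's argument [13], and the fact it establishes is a special case of the theorem of [14]. We include it for completeness.

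**Lemma 4.** *For large $m$, we can find $d_1,d_2,d_3$ in polynomial time such that $P$ is irreducible over $\mathbb Q$.*

**Proof:** Let $F(X)=P(-X)$. This is a $0,1$-polynomial with $2K-1$ terms and degree $d=d_3$. For a polynomial $f$, write $f^*(X)=X^{\deg f}f(1/X)$.

We first show that $F$ and $F^*$ are coprime for some choice of $d_1,d_2,d_3$. Choose these independently and uniformly among the odd numbers in their ranges. A common root $\zeta$ satisfies $F(\zeta)=F(1/\zeta)=0$. There are three cases.

i) *$\zeta$ is not a root of unity.* Fix $d_1,d_2$ and write $F=G+X^d$. Then $G(\zeta)G(1/\zeta)=1$, which has at most $2d_2<14A$ solutions. Each solution that is not a root of unity satisfies $\zeta^d=-G(\zeta)$ for at most one $d$. There are $28A$ choices of $d$, so this case has probability at most $1/2$.

ii) *$\zeta$ has order at most $100$.* We have $F(-1)=1$. For $\zeta\ne-1$, we have $\zeta^\ell=1$ and $|1+\zeta|\ge2\sin(\pi/200)\ge1/50$. Hence,

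$$|F(\zeta)|\ge|K+(K-4)\zeta|-3\ge\frac{K-4}{50}-7>0$$

for large $m$. This case does not occur.

iii) *$\zeta$ has order $\nu>100$.* Whether $F(\zeta)=0$ depends only on $\nu$, and it requires $\varphi(\nu)<77A$, where $\varphi$ is Euler's function. Since $\zeta^2$ has order at least $\nu/2$, each $\zeta^{d_i}$ takes any given value with probability at most $\omega=2/\nu+2/A$.

Given $d_1$, the equation $F(\zeta)=0$ prescribes the value of $\zeta^{d_2}+\zeta^{d_3}$. A nonzero value is the sum of at most two ordered pairs of points on the unit circle, so it is attained with probability at most $2\omega^2$. The prescribed value is zero with probability at most $\omega$, and it is then attained with probability at most $\omega$. Thus,

$$\Pr[F(\zeta)=0]\le3\omega^2\le\frac{24}{\nu^2}+\frac{24}{A^2}.$$

Since $\varphi(\nu)\ge c\nu^{2/3}$ for an absolute constant $c>0$, only $O(A^{3/2})$ orders are possible. This case has probability at most $0.24+O(A^{-1/2})$.

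The three probabilities sum to less than one for large $m$. We find a good choice deterministically by computing $\gcd(F,F^*)$ for all $O(A^3)$ choices.

Now let $F$ and $F^*$ be coprime. Assume that $F=F_1F_2$, where $F_1,F_2$ are monic integer polynomials of positive degree. Put $V=F_1F_2^*$. Then $VV^*=FF^*$ and $V(1)=F(1)=2K-1$. Comparing the coefficients of $X^d$ in the first identity shows that the coefficients of $V$ satisfy $\sum_iV_i^2=2K-1=\sum_iV_i$. Hence, $V$ is a $0,1$-polynomial. Its exponents include $0$ and $d$, and they have the same multiset of differences as those of $F$.

Each positive difference of exponents of $F$ is at most $d_2$ or at least $d-d_2$, and exactly $2K-2$ are of the second kind. Therefore, the exponents of $V$ lie in $[0,d_2]\cup[d-d_2,d]$. Let $a$ of them lie in the first interval. Since $d>3d_2$, the differences of the second kind are exactly those between the two intervals, so

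$$a(2K-1-a)=2K-2.$$

Thus, $a=2K-2$ or $a=1$. The differences of the second kind now determine $V$, and give $V=F$ or $V=F^*$, respectively. This means $F_2=F_2^*$ or $F_1=F_1^*$, which contradicts coprimality. ∎

We have $P(1)=1$. At the positive point where $X^A=K/(K-1)$, we have $P(X)<KX^A-(K-1)X^{2A}=0$. Hence, $P$ has a root $\lambda$ with $1<\lambda^A<K/(K-1)$. By (10), for large $m$,

$$\lambda^N-1<\Big(\frac K{K-1}\Big)^{78}-1\le\frac{\theta-x_{min}}2. \tag{11}$$

In particular, $\lambda^N<2$. We take $\alpha=\ln\lambda$.

It remains to define the target. The *background* assignment gives slot $j$ to the operator

$$k\equiv N-j+\min\{\lfloor j/W\rfloor,M\}\pmod M .$$

It agrees with round robin from slot $MW$ on. For $0\le j<W$, it gives the slots $j,W+j,\dots,(M-1)W+j$ to $M$ different operators. We call a slot *special* if it has the form $v+s_a$, where $v$ is an exponent of $P$ and $s_a\in S$. The coefficients of $X^j$ in the target are as follows.

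| Slot $j$ | $Q_1$ | $Q_2$ | $Q_k$, $k\ge3$ |
|---|---|---|---|
| $j=p_h$ | $-1$ | $2$ | $0$ |
| any other special slot with $v$ low | $0$ | $1$ | $0$ |
| special slot with $v$ high | $1$ | $0$ | $0$ |

At a slot that is not special, the coefficient is $1$ for its background operator and $0$ for the others. The coefficients sum to one at each slot, as required. The following lemma relates this target to splittings.

**Lemma 5.** *i) If a splitting exists, then there is a balanced assignment with $P\mid B_k-Q_k$ for all $k$. ii) If $P\mid B-Q_1$ for a $0,1$-polynomial $B$ of degree less than $N$, then a splitting exists.*

**Proof:** i) Let $y$ be a splitting and $R=\sum_ay_aX^{s_a}$. Put

$$B_1=Q_1+PR,\qquad B_2=Q_2-PR,\qquad B_k=Q_k\quad(k\ge3).$$

The polynomial $PR$ is supported on the special slots. By the disjointness of the windows and the Sidon property, every special slot other than the $p_h$ has exactly one representation $v+s_a$. At such a slot, the coefficients of $(B_1,B_2)$ are $(y_a,1-y_a)$ if $v$ is low, and $(1-y_a,y_a)$ if $v$ is high. At $p_h$, they are $(Y-1,2-Y)$, where $Y=\sum_{a\in C_h}y_a\in\{1,2\}$. Hence, the $B_k$ describe an assignment.

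The last $L'=W-s_n-1$ slots are not special and follow round robin. Thus, $\sigma_{N_k}=k$, and (6) gives $\Phi_k(s)>0$ for $N-L'\le s<N_k$.

The background consists of $M+1$ stretches in which the operators rotate cyclically. Within one stretch, any interval of length $w$ gives each operator at least $w/M-1$ units of work. Our assignment differs from the background in at most $2Kn$ slots. Therefore, for $s<N-L'$, (9) gives

$$\Phi_k(s)\ge\kappa(N_k-s)-\Delta>\kappa(L'-M)-\Delta\ge0 .$$

ii) Write $B-Q_1=PR$. The leading coefficient of $P$ is $-1$, so $R$ has integer coefficients $R_j$. Its degree is less than $N-d_3=W$. For $0\le j<W$, the coefficient of $PR$ at each of the slots $j,W+j,\dots,(M-1)W+j$ is therefore $R_j$.

If $j\notin S$, none of these slots is special. Then $Q_1$ has coefficient $1$ at one of them and $0$ at another. Since $B$ is a $0,1$-polynomial, $R_j\in\{-1,0\}\cap\{0,1\}$, so $R_j=0$. If $j=s_a$, then $Q_1$ has coefficient $0$ at slot $j$, so $y_a:=R_{s_a}\in\{0,1\}$. Finally, the coefficient of $B$ at $p_h$ is $\sum_{a\in C_h}y_a-1$, and it lies in $\{0,1\}$. Thus, $y$ is a splitting. ∎

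We call the instance defined by $\lambda$, this target and (4) the *exact instance*. Its parameters need not be rational, so we need a margin that allows rounding. Let $q$ be the denominator of $\theta$, and put

$$H=6qN2^N,\qquad\gamma=\frac{H^{-N}}{2qM}=2^{-O(N^2)}.$$

The number $\lambda$ is an algebraic integer of degree less than $N$. Its conjugates have modulus less than $2$, because the coefficients of $P$ lie in $\{0,\pm1\}$. Let $U$ be an integer polynomial of degree at most $N$ whose coefficients have absolute sum at most $6qN$. Every conjugate of $U(\lambda)$ has modulus at most $H$, and the product of the conjugates is an integer. This gives the usual Liouville-type bound

$$U(\lambda)=0\quad\text{or}\quad|U(\lambda)|\ge H^{-N}. \tag{12}$$

**Lemma 6.** *If a unit schedule of the exact instance has $x_k(t)\le\theta+\gamma$ for all $k$ and $t$, then $P\mid B_1-Q_1$.*

**Proof:** Apply Lemma 1, and let $j=\pi(1)$. The coefficients of $B_1-Q_1$ are at most $2$ in absolute value, so (12) applies to

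$$U=q\big[(X-1)(B_1-Q_1)-\theta(X^{N_j}-X^N)\big].$$

By (5), $|U(\lambda)|<2qM\gamma=H^{-N}$. Hence, $U(\lambda)=0$. Dividing by $q(\lambda-1)$ gives

$$(B_1-Q_1)(\lambda)=-\theta\lambda^{N_j}\sum_{i=0}^{j-2}\lambda^i.$$

Since $P(0)=1$, the number $\lambda$ is invertible in $\mathbb Z[\lambda]$. Therefore, $\theta\sum_{i=0}^{j-2}\lambda^i\in\mathbb Z[\lambda]$. By Lemma 4, the powers $1,\lambda,\dots,\lambda^{d_3-1}$ are linearly independent over $\mathbb Q$ and form a basis of $\mathbb Z[\lambda]$. Since $d_3>M$ and $\theta$ is not an integer, the sum must be empty. Thus, $(B_1-Q_1)(\lambda)=0$, and the irreducibility of $P$ gives the claim. ∎

We are now ready for the main result.

**Theorem 2.** *Fix $u$, $M\ge2$, and rational numbers $0\le x_{min}<x_{max}<1/M$. Consider problem (2) with $T=N$ given in unary, and with rational $\alpha,z_1,\dots,z_M$.*

*a) It is NP-hard to decide whether the optimal reward is $Nu(1)$, that is, whether some unit schedule is feasible.*

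*b) There is a constant $C$ such that, unless P = NP, no polynomial-time algorithm always returns the assignment of a feasible schedule whose reward is within $2^{-CN^2}$ of the optimum.*

*For $M=2$, part a) also holds for every rational band with $x_{min}>1/2$.*

**Proof:** Start from the exact instance, whose $N$ is polynomial in $n$ and $m$. Lower every $z_k$ by $\gamma/2$. Since $\lambda^N<2$, this lowers every $x_k(t)$ by an amount between $\gamma/4$ and $\gamma/2$.

In a unit schedule, $x_k(t)$ is the sum of $z_ke^{-\alpha t}$ and at most $2N$ terms $\pm e^{-\alpha w}$ with $0\le w\le N$. Moreover, $z_k=O(1)$ by (4). Hence, the derivatives of $x_k(t)$ in $\alpha$ and $z_k$ are $O(N^2)$. We can therefore replace $\alpha$ and the $z_k$ by rationals with $O(N^2)$ bits, keeping $\alpha>0$, while changing each $x_k(t)$ by less than $\gamma/8$. These rationals are computable in polynomial time, with $\lambda$ located by bisection. We call the result the *rational instance*. For every unit schedule, its trajectories lie below those of the exact instance by an amount in $(\gamma/8,5\gamma/8)$.

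a) Suppose a splitting exists. By Lemma 5 i), Lemma 2 and (11), some unit schedule of the exact instance stays in $[(x_{min}+\theta)/2,\theta]$. For large $m$, we have $\gamma<(\theta-x_{min})/2$, so this schedule is feasible in the rational instance. In particular, the rational initial values lie in the band. Whenever they do not, the reduction outputs a fixed no-instance instead.

Conversely, suppose a unit schedule of the rational instance stays below $\theta+3\gamma/8$. In the exact instance, it stays below $\theta+\gamma$. By Lemma 6, $P\mid B_1-Q_1$, and by Lemma 5 ii), a splitting exists. This proves a).

b) There is a $c>0$ such that

$$u(t)\le u(1)+u'(1)(t-1)-c\min\{(t-1)^2,1\}\qquad\text{for all }t\ge0.$$

Consider a feasible schedule with reward at least $Nu(1)-\varepsilon$, where $\varepsilon<c$. Summing this inequality over the tasks gives $\sum_ir_i\le\varepsilon/u'(1)$ and $|t_i-1|\le\sqrt{\varepsilon/c}$.

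The utilization after an idle period or a task is $1$-Lipschitz in the utilization before it, and $\alpha$-Lipschitz in its duration. Since $\alpha<1$, the unit schedule with the same assignment stays below $\theta+O(N\sqrt\varepsilon)$. For $\varepsilon=2^{-CN^2}$ with $C$ large, this is below $\theta+3\gamma/8$.

Thus, if a splitting exists, the assignment returned for the rational instance satisfies $P\mid B_1-Q_1$. If none exists, no assignment does. This divisibility can be tested in polynomial time, which proves b).

Finally, let $M=2$. In a unit schedule, $b_1+b_2=1$. Hence, the functions $1-x_k$ obey (1) for the assignment in which the two operators exchange their tasks. The decision problems for the bands $[x_{min},x_{max}]$ and $[1-x_{max},1-x_{min}]$ are therefore equivalent. ∎

The same construction gives a statement that does not refer to scheduling.

**Corollary 2.** *Given $N$ in unary, a rational $\lambda>1$, and an interval with rational ends, it is NP-complete to decide whether some subset of $\{1,\lambda,\dots,\lambda^{N-1}\}$ has its sum in the interval.*

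**Proof:** Membership in NP is clear. Use the construction with $M=2$ and the band $[0,1/3]$, and let $B$ range over the $0,1$-polynomials of degree less than $N$. By Lemmas 4 and 5, a splitting exists if and only if $B(\lambda)=Q_1(\lambda)$ for some $B$. Otherwise, (12) gives $|B(\lambda)-Q_1(\lambda)|\ge H^{-N}$ for all $B$. Round $\lambda$ to a rational $\lambda'>1$ with $O(N^2)$ bits, so that each $(B-Q_1)(\lambda)$ changes by less than $H^{-N}/4$. Take the interval with center $Q_1(\lambda')$ and radius $H^{-N}/2$. ∎

Theorem 2 excludes a running time polynomial in $N$ and $\log(1/\varepsilon)$ for error $\varepsilon$. The next theorem shows, by a standard rounding argument, that a time polynomial in $N$ and $1/\varepsilon$ is possible when there is no lower bound on utilization. Here, we count each arithmetic operation, rounding, and evaluation of $\exp$ or $u$ as one step.

**Theorem 3.** *Fix $M$, $x_{min}=0$ and $x_{max}<1$. For any $N$, $T$ and $0<\varepsilon<1$, a feasible schedule with reward within $\varepsilon Tu'(0)$ of the optimum can be found in a number of steps polynomial in $N$ and $1/\varepsilon$.*

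**Proof:** Use a time grid with spacing $\delta=T/\lceil3N/\varepsilon\rceil$, and put $\rho=\alpha\delta(1-\theta)$. Trim an optimal schedule as follows. Give length zero to each task shorter than $3\delta$. Replace each other task, occupying $[s,s']$, by the longest grid interval inside $[s,s'-\delta]$. Each task loses at most $3\delta$ of time, so the reward drops by at most $\varepsilon Tu'(0)$. Trimming does not raise any utilization, and a working operator's utilization originally rose at a rate of at least $\alpha(1-\theta)$. Hence, each remaining task ends with its operator at or below $\theta-\rho$.

Now run a dynamic program over grid schedules. Its state consists of the time, the number of tasks of positive length completed, and the $M$ utilizations. After each task, $x_k$ is rounded up to the lattice $z_k+(\rho/N)\mathbb Z$. A task is allowed if its operator's rounded value at its end is at most $\theta$. The rounded values exceed the true ones by between $0$ and $\rho$. Thus, every allowed schedule is feasible, and the trimmed schedule is allowed.

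Since $|x_k-z_k|\le\alpha T$, each utilization coordinate takes $O(N(\alpha T/\rho+1))=O(N^2/\varepsilon)$ values. The best allowed schedule, completed by tasks of length zero, is therefore found by a longest-path computation in an acyclic graph of polynomial size. ∎

The threshold $1/M$ in Theorems 1 and 2 marks a real change when tasks are short. Let $x_{min}=0$ and $T=N$, and suppose that $\max\{1/M,\frac1M\sum_kz_k\}+\alpha\le x_{max}$. The mean utilization never exceeds this maximum, and one slot of work adds at most $\alpha$. Giving each task to a least utilized operator then yields a feasible, and hence optimal, unit schedule.

## V. Numerical Results

We illustrate Section III with small examples, which are not used in the proofs. We take $M=2$, $N=T=4$, $\lambda=1.1$, $x_{min}=0.1$ and $x_{max}=0.3$. In a unit schedule, each slot maps $x_k$ to $(x_k+0.1\,b_k)/1.1$.

In the first example, $z_1=0.19613$ and $z_2=0.1783$. Under the assignment $(2,1,2,1)$, the values of $x_1$ at times $1,\dots,4$ are $0.1783$, $0.253$, $0.23$, $0.3$. Those of $x_2$ are $0.253$, $0.23$, $0.3$, $0.2727$. By Lemma 1, any feasible unit schedule has $B_1(\lambda)\in\{2.431,\,2.0317\}$. The only subset of $\{1,1.1,1.21,1.331\}$ with such a sum is $\{1.1,1.331\}$. Hence, this assignment is the unique optimal one.

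In the second example, we move $0.01$ of initial utilization from operator 2 to operator 1, so that $z_1=0.20613$ and $z_2=0.1683$. Now $B_1(\lambda)\in\{2.331,\,1.9317\}$ is required. Alternation is no longer optimal, and the unique optimal assignment is $(1,2,2,1)$.

In the third example, we return to the first one, lower $z_2$ by $0.001$, and raise $z_1$ by a small $\eta$. Linearizing (8) and the constraint $g=\theta$, with no idling, gives to first order

$$(t_1,t_2,t_3,t_4)\approx(1+3.89\eta,\ 1-3.85\eta,\ 1+4.66\eta,\ 1-4.70\eta).$$

All four tasks receive different times, whereas a single operator needs at most two different times for any number of tasks.

## References

[1] R. M. Yerkes and J. D. Dodson. The relation of strength of stimulus to rapidity of habit-formation. *Journal of Comparative Neurology and Psychology*, 18:459–482, 1908.

[2] K. Savla and E. Frazzoli. A dynamical queue approach to intelligent task management for human operators. *Proceedings of the IEEE*, 100(3):672–686, 2012.

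[3] V. Srivastava, A. Surana, and F. Bullo. Adaptive attention allocation in human-robot systems. In *American Control Conference*, 2012.

[4] O. Ozel, S. Ulukus, and P. Grover. Energy harvesting transmitters that heat up: Throughput maximization under temperature constraints. arXiv:1509.00836, 2015.

[5] M. Chrobak, C. Dürr, M. Hurand, and J. Robert. Algorithms for temperature-aware task scheduling in microprocessor systems. In *AAIM*, 2008. arXiv:0801.4238.

[6] E. Bampis, D. Letsios, G. Lucarelli, E. Markakis, and I. Milis. On multiprocessor temperature-aware scheduling problems. *Journal of Scheduling*, 2013.

[7] Z. Li, P.-C. Huang, A. K. Mok, T. Nghiem, M. Behl, G. Pappas, and R. Mangharam. On the feasibility of linear discrete-time systems of the green scheduling problem. In *IEEE RTSS*, 2011.

[8] E. B. Sariisik, M. Bastopcu, N. Akar, and S. Ulukus. How to maximize efficiency in systems with exhausted workers. arXiv:2504.01186, 2025.

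[9] M. Bastopcu and S. Ulukus. Scheduling a human channel. arXiv:1812.03156, 2018.

[10] U. Boker, T. A. Henzinger, and J. Otop. The target discounted-sum problem. In *LICS*, 2015. arXiv:2511.22979.

[11] D. König, M. Lohrey, and G. Zetzsche. Knapsack and subset sum problems in nilpotent, polycyclic, and co-context-free groups. arXiv:1507.05145, 2015.

[12] A. Nikolaev and A. Ushakov. Subset sum problem in polycyclic groups. arXiv:1703.07406, 2017.

[13] W. Ljunggren. On the irreducibility of certain trinomials and quadrinomials. *Mathematica Scandinavica*, 8:65–70, 1960.

[14] M. Filaseta and M. Matthews, Jr. On the irreducibility of 0,1-polynomials of the form $f(x)x^n+g(x)$. *Colloquium Mathematicum*, 99:1–5, 2004.

[15] P. Erdős and P. Turán. On a problem of Sidon in additive number theory, and on some related problems. *Journal of the London Mathematical Society*, 16:212–215, 1941.

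[16] L. Lovász. Coverings and colorings of hypergraphs. In *Proc. 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing*, pages 3–12, 1973.
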